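# Near-Exact Optimistic Estimates and the Smoothed Complexity of Approximate Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgroup discovery relies on optimistic estimates to shorten a search that is exponential in the number $l$ of attributes. A tight estimate is attained by some subset of the rows, but this subset need not have a description, and the search can remain exponential. In this paper, we ask how fast one can compute an estimate that is nearly attained by an actual refinement when the data carry measurement noise. We take an arbitrary labelled table with entries in $[0,1]$ and $N\ge l^8$ rows, and add independent noise from a known distribution to every entry. Descriptions are conjunctions of arbitrarily many interval conditions. The answer depends on one parameter $\Lambda(l)$ of the tails of the noise. For every fixed additive accuracy, we compute such an estimate, valid with high probability, in time $N\log N\cdot l^{O(\Lambda(l))}$. Under the randomized Gap Exponential Time Hypothesis, time $2^{\Omega(\Lambda(l))}$ is necessary for some fixed accuracy, and a polynomial-time approximation scheme exists exactly if $\Lambda$ is bounded. The problem is then polynomial for Laplace noise and exponential for bounded noise. For Gaussian noise with fixed standard deviation $\sigma$, its complexity is $\exp\exp\big(\sqrt{2\ln l}/\sigma\pm O(\log\log l)\big)$, up to factors polynomial in $N$.

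## 1 Introduction

In subgroup discovery [Klö96, Wro97], one looks for a conjunction of conditions that selects a large part of a database with an unusual class distribution. With interval conditions on numeric attributes, the task is also known as bump hunting [FF99].

The main obstacle is that the number of conjunctions grows exponentially with the number of attributes. The usual remedy is to prune the search with an *optimistic estimate*, an upper bound on the quality of all refinements of a subgroup [Wro97]. Grosskreutz, Rüping and Wrobel [GRW08] identified the best estimates that can be derived from the size and class distribution of a subgroup, and called them *tight*. Tight estimates have since been found for many further quality functions [LAP16, BGGV17].

However, as [GRW08] point out, a tight estimate only has to be attained by some set of rows. This set may be far from every refinement. An estimate that is nearly attained by a refinement would remove the need for search, but in the worst case it is NP-hard to compute [Fel06]. This leaves open whether the exponential cost persists on data measured with limited accuracy.

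In this paper, we study this question by smoothed analysis [ST04]. An adversary chooses a table with $N\ge l^8$ rows and entries in $[0,1]$, together with the classes of the rows. Every entry is then perturbed by independent noise from a known distribution. We introduce the *tail ratio* $\Lambda(l)$ of the noise and show that it governs the cost of finding a subgroup that is optimal up to a fixed additive error. For Gaussian noise of fixed variance, our algorithm needs time $N\log N\cdot 2^{l^{o(1)}}$. This holds even though tight estimates can leave $2^l$ subgroups unpruned, and even though every good description can have length $l^{1-o(1)}$.

For this model, our contributions are:

- (i) an estimate that, with high probability, is valid and nearly attained by a refinement, and that is computed in time $N\log N\cdot l^{O(\Lambda(l))}$ for every fixed accuracy;
- (ii) a lower bound, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), that matches the exponent of this running time up to a factor $O(\log l)$ for every noise distribution;
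- (iii) under the same hypothesis, a characterization of the noise distributions that admit a polynomial-time approximation scheme.

Section 2 defines the model. Section 3 states the two theorems, and then presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 discusses related work and limitations.

## 2 Preliminaries

### 2.1 The Task of Subgroup Discovery on Noisy Data

A *clean table* has $N$ rows and $l$ attributes, with entries $x_{rj}\in[0,1]$. Every row belongs to one of $c$ nonempty classes. Throughout, we assume

$$N\ge l^8\qquad\text{and}\qquad c\le N/l .$$

Entries and classes are otherwise arbitrary. The *database* $DB$ has the same classes and the entries

$$a_{rj}=x_{rj}+\xi_{rj},$$

where the $\xi_{rj}$ are independent copies of a real random variable $\xi$. An algorithm sees $DB$ and knows the distribution of $\xi$, but it does not see the clean table. We assume that $\xi$ can be sampled efficiently, and that its distribution function and its tail ratio (Definition 1) can be evaluated efficiently. We do not account for the cost of numerical precision.

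A *term* is a condition $a_j\in I$, where $I$ is a nonempty interval. A *description* is a set of terms with at most one term per attribute, and its *length* is the number of its terms. A description $s'$ is a *refinement* of $s$ if every term of $s$ is implied by a term of $s'$. We also admit a contradictory description $\bot$, which covers no row and refines every description.

We write $\boldsymbol m(s)$ for the vector that counts the rows of each class covered by $s$. A *quality function* $q$ is a function of this vector. Its *sensitivity* is a number $\lambda_q$ such that

$$|q(\boldsymbol m)-q(\boldsymbol m')|\le\lambda_q\|\boldsymbol m-\boldsymbol m'\|_1 .$$

Table 1 lists the quality functions considered in [GRW08]. Here $n$ is the size of the subgroup, $\boldsymbol p=\boldsymbol m/n$, and $\boldsymbol p_0$ is the class distribution of the database. The functions are extended by continuity to $n=0$ and $n=N$. The sensitivities are derived in Appendix A.3.

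**Table 1.** Quality functions and their sensitivities

| Name | Definition | $\lambda_q$ |
|---|---|---|
| Piatetsky-Shapiro | $n(p_1-p_{01})$ | $1$ |
| Split | $n\sum_i(p_i-p_{0i})^2$ | $2$ |
| Gini | $\frac n{N-n}\sum_i(p_i-p_{0i})^2$ | $4/N$ |
| Pearson's $\chi^2$ | $n\sum_i(p_i-p_{0i})^2/p_{0i}$ | $2/\min_ip_{0i}$ |

Let $X_t(r)$ be $1$ if row $r$ violates the term $t$, and $0$ otherwise. We define

$$Z_s(r)=\sum_{t\in s}X_t(r),\qquad h_t(r)=\mathbb E\,X_t(r),\qquad f_s(r)=\prod_{t\in s}\big(1-h_t(r)\big),$$

and $f_\bot=0$. Thus $f_s(r)$ is the probability that $s$ covers $r$. Summing it over the rows of each class gives the expected counts $\bar{\boldsymbol m}(s)$. These expectations refer to fresh noise with the terms held fixed, even if the terms were chosen by looking at $DB$.

We write $\operatorname{avg}$ for the average over the rows, and $\operatorname{harm}(z)=1+\frac12+\dots+\frac1z$ with $\operatorname{harm}(0)=0$. Asymptotic notation refers to $l\to\infty$. The following lemma is a standard uniform convergence bound, proved in Appendix A.1.

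**Lemma 1.** *With probability at least $1-e^{-l}$, the following holds for all descriptions $s$ and all terms $t$:*

*(a) $\|\boldsymbol m(s)-\bar{\boldsymbol m}(s)\|_1=o(N)$;*

*(b) $\operatorname{avg}\,(Z_s-1)_+$ is within $o(l^{-2})$ of its expectation;*

*(c) $\operatorname{avg}\,X_t\operatorname{harm}(Z_s)$ is within $o(l^{-3})$ of its expectation.*

*The bounds are uniform in the clean table and in $\xi$.*

### 2.2 Tight Optimistic Estimates and Their Limits

Let $opt(s)$ be the highest quality of a refinement of $s$. An optimistic estimate for $DB$ is a function with $oe(s)\ge opt(s)$ for all $s$. Among the estimates that depend only on class counts and are valid for all databases, the smallest is the tight one. For Piatetsky-Shapiro, it is $m_1(1-p_{01})$ [GRW08]. Noise alone does not make this estimate effective.

**Lemma 2.** *Let $\xi$ have a continuous distribution function. There are clean tables for which, with probability $1-o(1)$, every subgroup has Piatetsky-Shapiro quality $o(N)$, while $2^l$ descriptions have a tight estimate above $N/20$.*

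*Proof.* Let all clean entries be $0$, and take two classes of equal size. Every description has expected quality $0$, so the first claim follows from Lemma 1(a). Choose $u$ with $\Pr[\xi>u]=1/l$. Every subset $s$ of the $l$ terms $a_j\le u$ has $f_s\ge(1-1/l)^l\ge1/4$. By Lemma 1(a), its tight estimate is at least $N/16-o(N)$. □

## 3 Near-Exact Optimistic Estimates

In this section, we first introduce the parameter that controls the complexity and state our results. We then construct the estimate and prove its correctness.

### 3.1 A Definition of the Tail Ratio

Moving a clean entry from $0$ to $1$ makes it more likely that the observed entry exceeds a threshold. The tail ratio measures by which factor, disregarding probabilities below $1/l$.

**Definition 1.** *For real $l\ge1$, the* tail ratio *$\Lambda(l)$ is the smallest $\Lambda\ge1$ such that for all real $u$*

$$\Pr[\xi>u-1]\le\Lambda\big(\Pr[\xi>u]+\tfrac1l\big)\quad\text{and}\quad\Pr[\xi<u+1]\le\Lambda\big(\Pr[\xi<u]+\tfrac1l\big).$$

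The function $\Lambda$ is nondecreasing, and it satisfies $\Lambda(l)\le l$ and $\Lambda(2l)\le2\Lambda(l)$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $l\ge l_0(\varepsilon)$. Given $DB$ and a description $s$, a list $L(s)$ of refinements of $s$ can be computed deterministically in time*

$$N\log N\cdot l^{\,O(\Lambda(l)\,\varepsilon^{-2}\log(1/\varepsilon))}$$

*such that the following holds. For every clean table with $N\ge l^8$ and $c\le N/l$, with probability at least $1-e^{-l}$ and simultaneously for all $s$, every refinement $s'$ of $s$ has some $s''\in L(s)$ with*

$$\|\boldsymbol m(s')-\boldsymbol m(s'')\|_1\le\varepsilon N .$$

*In this event, for every quality function $q$, the estimate*

$$oe^\varepsilon(s):=\max_{s''\in L(s)}q(\boldsymbol m(s''))+\varepsilon\lambda_qN$$

*satisfies $opt(s)\le oe^\varepsilon(s)\le opt(s)+\varepsilon\lambda_qN$.*

The constants do not depend on $\xi$, and $q$ need not be convex. If $s$ is the empty description, the best element of $L(s)$ is within $\varepsilon\lambda_qN$ of the best subgroup overall.

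For the converse, let $T(l)$ be the maximum of $b\cdot\Lambda(l/2^{b-1})$ over the integers $1\le b\le\log_2(2l)$. Then

$$\max\big\{\Lambda(l),\ \tfrac12\Lambda(\sqrt l)\log_2l\big\}\le T(l)\le\Lambda(l)\log_2(2l).\tag{1}$$

**Theorem 2.** *Assume randomized Gap-ETH. There are constants $\varepsilon_0,\gamma>0$ such that the following holds for every noise distribution with unbounded tail ratio and every $C\ge8$. No algorithm with running time $\mathrm{poly}(N)\cdot2^{\gamma T(l)}$ finds, for every clean two-class table with $N\ge l^C$ and with probability at least $2/3$, a subgroup whose Piatetsky-Shapiro quality is within $\varepsilon_0N$ of the optimum.*

If $\Lambda$ is unbounded, then $T(l)/\log l\to\infty$ by (1). This gives the following dichotomy.

**Corollary 1.** *Assume randomized Gap-ETH and $N\ge l^8$. A subgroup within $\varepsilon N$ of the best Piatetsky-Shapiro quality can be found with high probability in polynomial time for every fixed $\varepsilon>0$ if and only if $\Lambda$ is bounded.*

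Table 2 shows the consequences for common distributions. The tail ratios are calculated in Appendix A.3.

**Table 2.** Complexity for a fixed noise distribution and a fixed small accuracy, up to factors polynomial in $N\ge l^8$. The lower bounds assume randomized Gap-ETH.

| Noise | $\Lambda(l)$ | Complexity |
|---|---|---|
| Laplace, logistic, Student's $t$ | $O(1)$ | polynomial |
| Gaussian, variance $\sigma^2$ | $\Theta\big(e^{\sqrt{2\ln l}/\sigma}\big)$ | $\exp\exp\big(\sqrt{2\ln l}/\sigma\pm O(\log\log l)\big)$ |
| bounded support | $\Theta(l)$ | between $2^{\Omega(l)}$ and $l^{O(l)}$ |

### 3.2 An Algorithm Based on Sketches and Hill Climbing

A description that covers many rows consists mostly of terms that are rarely violated. A weighted sample of about $\Lambda(l)$ of its terms, which we call a *sketch*, nearly determines the probability that it covers a given row. We enumerate all sketches and complete each one to a full description. Since the probabilities depend on the hidden clean table, the completion has to be guided by the noisy entries alone. We achieve this by hill climbing on a suitable score.

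From now on, $\Lambda=\Lambda(l)$. For a term $t$ with interval $I$, define

$$\pi_t=\Pr[\xi\text{ lies to the right of }I]+\Pr[\xi+1\text{ lies to the left of }I]+\tfrac2l .$$

By taking limits, Definition 1 also holds for closed tails. Since every clean entry lies in $[0,1]$, we obtain

$$\pi_t-\tfrac2l\ \le\ h_t(r)\ \le\ \Lambda\pi_t\qquad\text{for every row }r.\tag{2}$$

With a sufficiently small absolute constant $c_0>0$, we set

$$\rho=c_0\varepsilon^2,\qquad B=2+\ln(2/\varepsilon),\qquad k=\lfloor3\Lambda B/\rho\rfloor .$$

We call $t$ *rare* if $\Lambda\pi_t\le\rho$, and give it the weight $w_t=\max\{1,\rho/(\Lambda\pi_t)\}$. Every term has $1\le w_t\le l$. A term that is not rare has $w_t=1$, and a rare term has $w_th_t(r)\le\rho$ for all rows.

For descriptions $S$ and $D$ on disjoint sets of attributes, the *score* of $D$ is

$$\Psi_S(D)=\operatorname{avg}\Big[\operatorname{harm}(Z_D)\sum_{t\in S}(w_t-1)X_t\ -\ (Z_D-1)_+\Big].\tag{3}$$

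It is computed from $DB$ without using the classes. The algorithm is as follows.

1. Sort every column and mark every $\lceil N/(2l^2)\rceil$-th value. Call a term *admissible* if its interval is closed, has marked endpoints, and is contained in the interval that $s$ prescribes for this attribute, if any.
2. Put $\bot$ into $L(s)$. Then, for every description $S$ consisting of at most $k$ admissible terms:
   - Let $D$ consist of one rare admissible term for every attribute not used by $S$. If there is no such $D$, skip $S$.
   - While $\Psi_S(D)$ can be increased by more than $\rho/l$ by exchanging one term of $D$ for a rare admissible term on the same attribute, make such an exchange.
   - Put $S\cup D$ into $L(s)$.

There are at most $4l^5$ admissible terms, and hence $l^{O(k)}$ choices of $S$. The score is $O(l^3)$ in absolute value, so each climb ends after $O(l^4/\rho)$ exchanges. This gives the running time in Theorem 1.

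### 3.3 Correctness of the Estimate

Let $K$ be a description with one term on every attribute. For $S\subseteq K$ and a row $r$, define

$$G=\sum_{t\in S}(w_t-1)h_t(r),\qquad H^*=\sum_{t\in K\setminus S}h_t(r),\qquad\eta=\frac{|G-H^*|}{\sqrt{1+H^*}} .$$

Here $H^*$ is the expected number of violated terms outside the sketch, and $G$ is the sketch's prediction of this number. The normalization in $\eta$ tolerates larger errors on rows that are unlikely to be covered. This is why the size of the sketch can be linear in $\Lambda$.

**Lemma 3.** *If $\sum_{t\in K}\pi_t\le B$, then some $S\subseteq K$ with $|S|\le k$ contains all terms of $K$ that are not rare and satisfies $\operatorname{avg}\eta^4=O(\rho^2)$.*

*Proof.* Put every $t\in K$ into $S$ independently with probability $1/w_t$. Terms that are not rare are always included, and $\mathbb E|S|\le\Lambda B/\rho$.

Fix a row, and let $\bar H=\sum_{t\in K}(1-1/w_t)h_t$ be the mean of $H^*$. We have

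$$W:=G-H^*=\sum_{t\in K}\big(w_t\mathbf 1[t\in S]-1\big)h_t .$$

The summands are independent and centered, and they vanish unless $t$ is rare. Each has absolute value at most $\rho$ and variance $(w_t-1)h_t^2\le\rho(1-1/w_t)h_t$. The total variance is therefore at most $\rho\bar H$. The same bounds hold for $W':=H^*-\bar H$, whose summands are those of $W$ multiplied by $-1/w_t$.

By Rosenthal's inequality [Ros70], a sum of independent centered variables that are bounded by $\rho$ and have total variance $v$ has $L^8$-norm $O(\sqrt v+\rho)$. So both $W$ and $W'$ have $L^8$-norm $O\big(\sqrt{\rho(1+\bar H)}\big)$.

Next, we claim that

$$\frac{1+\bar H}{1+H^*}\le2+\frac{4W'^2}{1+\bar H}.$$

Indeed, if the left side exceeds $2$, then $|W'|>(1+\bar H)/2$, and the right side exceeds $1+\bar H$. By the Cauchy-Schwarz inequality, it follows that

$$\mathbb E\,\eta^4\le\mathbb E\left[\frac{W^4}{(1+\bar H)^2}\Big(2+\frac{4W'^2}{1+\bar H}\Big)^2\right]=O(\rho^2).$$

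By Markov's inequality, each of $|S|$ and $\operatorname{avg}\eta^4$ exceeds three times its mean with probability at most $1/3$. Hence a suitable $S$ exists. □

We now show that, for this sketch, *every* approximate local optimum of the score behaves like $K$. Let $\bar\Psi_S(D)$ denote the expectation of (3) over the noise. Since $S$ and $D$ use different attributes,

$$\bar\Psi_S(D)=\operatorname{avg}\big[G\cdot\mathbb E\operatorname{harm}(Z_D)-\mathbb E(Z_D-1)_+\big].\tag{4}$$

**Lemma 4.** *Let $K$ and $S$ be as in Lemma 3, and let $D$ consist of one rare term for every attribute not used by $S$. Suppose that exchanging any one term of $D$ for the term of $K$ on the same attribute increases $\bar\Psi_S(D)$ by at most $3\rho/l$. Then*

$$\operatorname{avg}|f_{S\cup D}-f_K|=O(\sqrt\rho).$$

*Proof.* Fix a row. For an attribute $j$ not used by $S$, let $u_j$ and $u_j^*$ be the probabilities that the row violates the terms of $D$ and $K$ on $j$. Both terms are rare, so $u_j,u^*_j\le\rho$. We have $H^*=\sum_ju_j^*$, and we put

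$$H=\sum_ju_j,\qquad U=1+H^*,\qquad V=1+H,\qquad y=\frac{|U-V|}{\sqrt V}.$$

Since $V\ge1$, we have $U/V\le1+y$.

Let $Z_j$ be the number of violated terms of $D$ on the attributes other than $j$. One additional violation increases $\operatorname{harm}(z)$ by $1/(1+z)$, and it increases $(z-1)_+$ by $\mathbf 1[z\ge1]$. So the exchange on attribute $j$ changes the contribution of our row to (4) by

$$(u_j^*-u_j)\Big(G\cdot\mathbb E\frac1{1+Z_j}-\Pr[Z_j\ge1]\Big).$$

Let $\psi=(1-e^{-H})/H$, with $\psi=1$ for $H=0$. Appendix A.2 shows that $1/V\le\psi\le2/V$ and

$$\mathbb E\frac1{1+Z_j}=\psi+O(\rho/V^2),\qquad\Pr[Z_j\ge1]=H\psi+O(\rho/V^2).\tag{5}$$

The score was chosen so that the same factor $\psi$ appears in both expressions. Summing the changes over all $j$ gives

$$\Delta=\psi\,(H^*-H)(G-H)+O\Big(\rho\,\frac{(U+V)(1+G)}{V^2}\Big).$$

We write $G-H=(H^*-H)+(G-H^*)$ and use $|G-H^*|=\eta\sqrt U$. The first summand of $\Delta$ is then at least

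$$y^2-2y\eta\sqrt{1+y}\ \ge\ \tfrac12y^2-2\eta^2(1+y).$$

Since $1+G\le U+\eta\sqrt U$, the error term is

$$O\big(\rho(1+y)^2+\rho\eta(1+y)^{3/2}\big)=O\big(\rho(1+y)^2+\eta^2(1+y)\big).$$

Consequently, every row satisfies

$$\Delta\ \ge\ \tfrac12y^2-O(\rho)(1+y)^2-O(\eta^2)(1+y).\tag{6}$$

We now average over the rows and put $Y=\operatorname{avg}y^2$. There are at most $l$ exchanges, so the assumption gives $\operatorname{avg}\Delta\le3\rho$. Moreover, $\operatorname{avg}(1+y)^2\le2(1+Y)$. By Lemma 3 and the Cauchy-Schwarz inequality, $\operatorname{avg}\eta^2(1+y)=O(\rho)\sqrt{1+Y}$. Thus (6) yields $Y\le O(\rho)(1+Y)$. For small $c_0$, this means $Y=O(\rho)$.

It remains to pass to coverage probabilities. The function $z\mapsto e^{1-z^2}$ is $2$-Lipschitz for $z\ge1$, so

$$|e^{-H}-e^{-H^*}|\le2|\sqrt V-\sqrt U|\le2y .$$

By Appendix A.2, $\prod_j(1-u_j)$ is within $\rho$ of $e^{-H}$, and $\prod_j(1-u^*_j)$ is within $\rho$ of $e^{-H^*}$. Multiplying by the common factor $f_S\le1$ gives $|f_{S\cup D}-f_K|\le2y+2\rho$. The average of the right side is $O(\sqrt\rho)$. □

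*Proof of Theorem 1.* We fix $c_0$ so that the bound in Lemma 4 is at most $\varepsilon/2$, and we assume the event of Lemma 1. The weights in any $S$ sum to at most $l^2$. So, for large $l$, Lemma 1(b) and (c) give

$$|\Psi_S(D)-\bar\Psi_S(D)|\le\rho/l\qquad\text{for all }S\text{ and }D.\tag{7}$$

Let $s'$ be a refinement of $s$, where an unconstrained attribute has the interval $\mathbb R$. An interval without a mark contains at most $N/(2l^2)$ entries of its column. If $s'$ has such an interval, or if $s'=\bot$, we take $s''=\bot$.

Otherwise, shrink every interval of $s'$ to the closed interval spanned by the marks it contains. This gives a description $K$ consisting of $l$ admissible terms. Every attribute loses at most $N/l^2$ rows, so $\|\boldsymbol m(s')-\boldsymbol m(K)\|_1\le N/l$.

We claim that some $s''\in L(s)$ has $\operatorname{avg}|f_{s''}-f_K|\le\varepsilon/2$.

- If $\sum_{t\in K}\pi_t>B$, then (2) gives $f_K\le e^{-(B-2)}=\varepsilon/2$ on every row, and we take $s''=\bot$.
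- Otherwise, the algorithm tries the set $S$ from Lemma 3. It does not skip $S$, because $K\setminus S$ is a possible choice of $D$. The exchanges in Lemma 4 are available to the climb. By (7), its final $D$ satisfies the assumption of that lemma, and we take $s''=S\cup D$.

The claim implies $\|\bar{\boldsymbol m}(s'')-\bar{\boldsymbol m}(K)\|_1\le\varepsilon N/2$. Applying Lemma 1(a) to $K$ and $s''$, we obtain

$$\|\boldsymbol m(s')-\boldsymbol m(s'')\|_1\le N/l+\varepsilon N/2+o(N)\le\varepsilon N .$$

The inequality $opt(s)\le oe^\varepsilon(s)$ now follows from the definition of $\lambda_q$. The other inequality holds because all elements of $L(s)$ are refinements of $s$. □

## 4 Lower Bounds

### 4.1 Recovering Clean Attributes from the Tails

If the tail ratio is large, many noisy copies of a binary attribute can substitute for the attribute itself. We say that a bit $z\in\{0,1\}$ of a row is *stored $M$ times* if $M$ clean columns contain $z$ and $M$ further columns contain $1-z$. For $0<\delta\le1/3$, let $\kappa=\delta/(16\ln(1/\delta))$.

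**Lemma 5.** *Consider a clean table in which every column stores a bit or is constant.*

*(a) For every description $s$, the function $f_s$ is a convex combination of indicator functions of conjunctions of conditions "bit $=0$" and "bit $=1$", including the contradictory conjunction.*

*(b) Let $1\le k\le\kappa\Lambda(l')$, and let every bit be stored $\lfloor l'/(4k)\rfloor$ times. For any set of at most $k$ bits, there is a description $s$ such that, on every row, $f_s$ is within $\delta$ of the indicator that all these bits are $0$.*

*Proof.* (a) Each factor of $f_s$ is a function of at most one bit, with values in $[0,1]$. It is therefore a convex combination of the functions $0$, $1$, $z$ and $1-z$. Expanding the product proves the claim.

(b) Since $\Lambda(l')>1$, one of the two inequalities in Definition 1 is tight up to a factor $2$ for some $u$. Suppose it is the first. For the second, we use the columns containing $1-z$ and the terms $a_j\ge u+1$ in the same way.

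Put $\alpha=\Pr[\xi>u]$ and $\beta=\Pr[\xi>u-1]$, so that $\beta\ge\frac12\Lambda(l')(\alpha+1/l')$. On a column containing $z$, the term $a_j\le u$ is violated with probability $\alpha$ if $z=0$, and with probability $\beta$ if $z=1$. Let $M=\lceil\ln(1/\delta)/\beta\rceil$, which is at most $2\ln(1/\delta)/\beta$. Then

$$kM\big(\alpha+\tfrac1{l'}\big)\le\frac{4k\ln(1/\delta)}{\Lambda(l')}\le\frac\delta4 .$$

In particular, $M\le\lfloor l'/(4k)\rfloor$, so we can impose the term on $M$ columns for each chosen bit. A row in which all chosen bits are $0$ is lost with probability at most $kM\alpha\le\delta$. Any other row is covered with probability at most $(1-\beta)^M\le\delta$. □

### 4.2 A Lower Bound for Arbitrary Algorithms

Randomized Gap-ETH [Din16, MR17] asserts that, for some constant gap, randomized algorithms need time $2^{\Omega(\nu)}$ to distinguish satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from formulas in which every assignment violates that fraction of the clauses. By the linear-size reductions of [PY91], it implies the following statement, which is all we use.

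> There are constants $d_0,\zeta,\gamma_0>0$, with $\zeta<1$, such that no randomized algorithm with running time $O(2^{\gamma_0\nu})$ estimates the independence number of graphs with $\nu$ vertices and maximum degree $d_0$ to within $\pm\zeta\nu$ with probability at least $2/3$.

*Proof of Theorem 2.* Let $\varepsilon_0=\delta=\zeta/(4(2+d_0))$ and $\gamma=\kappa\gamma_0/5$. Suppose that the algorithm exists. Consider a graph with $\nu$ vertices, edge set $E$, maximum degree $d_0$ and independence number $\iota$.

*Parameters.* Let $l$ be the least power of two with $\kappa T(l)\ge2\nu$. The definition of $T$ gives $T(2l)\le2T(l)$, so $\kappa T(l)\le4\nu$ for large $\nu$. Since $T(l)/\log l\to\infty$, we have $\log l=o(\nu)$.

Let $b$ attain the maximum in $T(l)$, and put $l'=l/2^{b-1}$. Partition the vertices into $k=\lceil\nu/b\rceil$ blocks of size at most $b$. As $b=o(\nu)$, we have $k\le2\nu/b\le\kappa\Lambda(l')$.

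*The clean table.* Every row is associated with a set of vertices.

- The first class has a row $\{v\}$ for every vertex $v$, and $|E|$ rows with the empty set.
- The second class has a row $\{u,v\}$ for every edge, and $\nu$ rows with the empty set.

The classes have equal size, and the number of rows is $N_0=2(\nu+|E|)\le(2+d_0)\nu$.

For every nonempty subset of a block, we introduce a bit that is $1$ if the set of the row meets this subset. There are at most $k2^b=2kl/l'$ bits. We store each of them $\lfloor l'/(4k)\rfloor$ times, which needs at most $l$ columns, and fill any remaining columns with $0$. Finally, we repeat all rows equally often, just enough to reach $N\ge l^C$, and add the noise. This takes time $2^{o(\nu)}$.

*Conjunctions of bits.* The *value* of a conjunction is the number of covered rows of the first class minus that of the second, counted among the $N_0$ original rows. A conjunction of conditions "bit $=0$" covers exactly the rows whose sets are contained in some vertex set $J$. If $E(J)$ is the set of edges inside $J$, its value is

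$$|J|-|E(J)|+|E|-\nu .$$

Every $J$ arises in this way from at most $k$ bits, one per block. The maximum of $|J|-|E(J)|$ is $\iota$, because deleting one endpoint of every edge in $E(J)$ leaves an independent set. The best value is therefore $A=\iota+|E|-\nu$. Taking $J$ to be the whole vertex set shows that $A\ge0$.

A conjunction containing a condition "bit $=1$" covers at most $b$ rows of the first class, so its value is at most $b$. The contradictory conjunction has value $0$.

*The noisy database.* Since $p_{01}=1/2$, the Piatetsky-Shapiro quality is $(m_1-m_2)/2$. Let $q^*$ be its maximum on $DB$. By Lemmas 5 and 1(a), with probability $1-o(1)$,

$$\frac A{N_0}-\delta-o(1)\ \le\ \frac{2q^*}N\ \le\ \frac{A+b}{N_0}+o(1).$$

A subgroup of quality at least $q^*-\varepsilon_0N$ thus determines $A$, and hence $\iota$, to within

$$N_0(\delta+2\varepsilon_0+o(1))+b\le\zeta\nu .$$

We repeat the procedure a constant number of times and take the median, which succeeds with probability at least $2/3$. The total time is $2^{\gamma T(l)+o(\nu)}\le2^{(4/5+o(1))\gamma_0\nu}$, a contradiction. □

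### 4.3 Some Considerations on Depth Limits

In practice, the search is usually made feasible by limiting the length of the descriptions. One might suspect that this already achieves the running time of Theorem 1. The following lemma, which needs no complexity assumption, shows that it does not.

**Lemma 6.** *Let $d=d(l)\ge1$ satisfy $\Lambda(d)=o(\Lambda(l))$. There are clean tables for which, with probability $1-o(1)$, the best Piatetsky-Shapiro quality is at least $N/5$, while every description of length at most $d$ has quality at most $o(N)$.*

*Proof.* Take $\delta=1/20$ and $k=\lfloor\kappa\Lambda(l)\rfloor$ bits, each stored $\lfloor l/(4k)\rfloor$ times. In the first class, all bits are $0$. In the second class, which has the same size, exactly one bit is $1$, and every position occurs equally often. By Lemmas 5(b) and 1(a), some description has quality at least $(1-2\delta)N/4-o(N)\ge N/5$.

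Now let $s$ have length at most $d$. Let $h_t$ be the violation probabilities on a row of the first class, and put $H=\sum_{t\in s}h_t$. Such a row is covered with probability $f\le e^{-H}$. Inequality (2), with $d$ in place of $l$, shows that every row violates $t$ with probability at most $h'_t:=\Lambda(d)(h_t+2/d)$.

A row of the second class whose $i$-th bit is $1$ is covered with probability at least $f\cdot(1-\sum_th'_t)$, where the sum runs over the terms on the columns of bit $i$. Averaging over $i$, the coverage probability of the first class exceeds that of the second by at most

$$e^{-H}(H+2)\,\Lambda(d)/k\le2\Lambda(d)/k=o(1).$$

Lemma 1(a) completes the proof. □

For Gaussian noise, the lemma applies to $d=l^{1-\theta}$ for every fixed $0<\theta<1$. The algorithm of Section 3 thus finds descriptions that necessarily have $l^{1-o(1)}$ terms, while its sketches have only $l^{o(1)}$.

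## 5 Summary and Discussion

We have studied optimistic estimates that are nearly attained by an actual refinement, going beyond the notion of tightness of [GRW08]. On tables with $N\ge l^8$ rows and independent noise, their cost at fixed additive accuracy is governed by the tail ratio. Under randomized Gap-ETH, the logarithm of the best possible running time, apart from the dependence on $N$, lies between $\Omega(\Lambda(l))$ and $O(\Lambda(l)\log l)$. In particular, Gaussian noise makes the problem subexponential but not quasi-polynomial.

The results have clear limits. The estimate is valid with high probability over the noise, whereas a tight estimate is valid on every database. The error is additive, so it says little about very small subgroups. The classes must be fixed before the noise is added. Finally, the bounds are asymptotic for a fixed noise level, and we make no claim about practical running times.

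Worst-case hardness of finding good conjunctions is well established [Fel06, Bac24]. Additive approximations have been obtained by sampling rows [SW00] and, for boxes in fixed dimension, by geometric methods [MP18]. Neither approach removes the exponential dependence on $l$. The closest positive results that we know come from learning theory. Polynomial regression competes with the best conjunction under product distributions [BOW10], and with the best low-dimensional concept under Gaussian perturbations [CKK+24], but it does not return a conjunction. The best product state for a given quantum state can be approximated in polynomial time [BBK+24]. In our model, the clean attributes may depend on each other arbitrarily, and a description may use all of them.

Several of our tools are adapted from earlier work. Enumerating a small sample of an unknown solution is the idea behind exhaustive sampling [AKK99] and the algorithmic use of Maurey's sparsification argument [Bar15]. Hill climbing on an auxiliary objective is known as non-oblivious local search [KMSV98, FW14], and summing exchange inequalities for a harmonic score is familiar from approval voting [AEH+18]. The grouping of variables into blocks in Section 4.2 is standard in reductions from Gap-ETH [CCK+17]. To our knowledge, the score (3), its analysis on noisy rows and the classification by the tail ratio are new.

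It remains open how far the condition $N\ge l^8$ can be relaxed, and whether the logarithmic gap between the two exponents can be closed. It would also be useful to know whether the score (3) helps in practical searches.

## A Proofs of the Auxiliary Bounds

### A.1 Uniform Convergence

We use the following consequence of symmetrization, the maximal inequality for finitely many sub-Gaussian variables, and the bounded differences inequality [BLM13]. Let the rows be independent, though not necessarily identically distributed. Consider a family of $[-1,1]$-valued functions of a row and its index, which induces at most $M$ different vectors of values on every database. Then, with probability at least $1-e^{-l}/3$, the average of every function in the family is within

$$O\Big(\sqrt{(\ln M+l)/N}\Big)$$

of its expectation.

Intervals select at most $(N+1)^2$ different sets of rows from one column. So the families

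$$(Z_s-1)_+/l\qquad\text{and}\qquad X_t\operatorname{harm}(Z_s)/\operatorname{harm}(l)$$

have $\ln M=O(l\log N)$. For $N\ge l^8$, their deviations are $O(l^{-7/2}\sqrt{\log l})$. Multiplying by $l$ and by $\operatorname{harm}(l)$, respectively, gives parts (b) and (c) of Lemma 1.

For part (a), multiply the indicator that $s$ covers a row by a sign that depends only on the class of the row. This family has $\ln M=O(l\log N+c)$, so its deviations are $O(l^{-1/2})$ for $c\le N/l$. For given $s$, the largest deviation over all choices of signs is $\|\boldsymbol m(s)-\bar{\boldsymbol m}(s)\|_1/N$. A union bound over the three families completes the proof. □

### A.2 Poisson Approximation

Let $0\le u_i\le\rho\le1/2$, $H=\sum_iu_i$ and $V=1+H$. The bound $\psi\ge1/V$ is equivalent to $(1+H)e^{-H}\le1$. Moreover, $\psi\le\min\{1,1/H\}\le2/V$.

For $0\le z\le1/2$, we have $e^{-z-z^2}\le1-z\le e^{-z}$. Hence

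$$0\le e^{-H}-\prod_i(1-u_i)\le\rho He^{-H}\le\rho .$$

For $0\le\theta\le1$, let $P(\theta)=\mathbb E(1-\theta)^{Z_j}=\prod_{i\ne j}(1-\theta u_i)$. The same inequalities give

$$e^{-\theta H}(1-\rho\theta^2H)\le P(\theta)\le e^{-\theta H}(1+2\rho\theta),$$

and therefore

$$|P(\theta)-e^{-\theta H}|\le2e\rho\,\theta(1+\theta V)e^{-\theta V}.$$

The integral of the right side over $[0,\infty)$ is $6e\rho/V^2$, and its value at $\theta=1$ is $O(\rho/V^2)$. Equation (5) now follows from

$$\mathbb E\frac1{1+Z_j}=\int_0^1P(\theta)\,d\theta,\qquad\Pr[Z_j\ge1]=1-P(1),\qquad\psi=\int_0^1e^{-\theta H}d\theta .\qquad\square$$

### A.3 The Entries of Tables 1 and 2

*Sensitivities.* It suffices to bound the partial derivatives with respect to $\boldsymbol m$.

- Piatetsky-Shapiro equals $(1-p_{01})m_1-p_{01}m_2$.
- The $i$-th derivative of Split is $\|\boldsymbol e_i-\boldsymbol p_0\|_2^2-\|\boldsymbol e_i-\boldsymbol p\|_2^2$, where $\boldsymbol e_i$ is the $i$-th unit vector. It lies in $[-2,2]$.
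- Gini equals $\big(\mathrm{Split}(\boldsymbol m)+\mathrm{Split}(N\boldsymbol p_0-\boldsymbol m)\big)/N$.
- The $i$-th derivative of $\chi^2$ is $2p_i/p_{0i}-\sum_jp_j^2/p_{0j}-1$. Its absolute value is at most $2/\min_jp_{0j}$.

*Tail ratios.* The Laplace, logistic and Student densities change by a bounded factor under a shift by $1$, so their tail ratios are bounded. If $\xi$ has bounded support, taking $u$ to be the upper end of the support gives $\Lambda(l)\ge l\Pr[\xi>u-1]=\Omega(l)$.

For Gaussian noise, let $Q$ be the upper tail of the standard normal distribution, and define $\tau$ by $Q(\tau)=1/l$. Put $R=Q(\tau-1/\sigma)/Q(\tau)$. By symmetry, it suffices to consider

$$\frac{Q(z-1/\sigma)}{Q(z)+1/l}.$$

For $z\le\tau$, this is at most $R$ because $Q$ is log-concave. For $z\ge\tau$, it is at most $l\,Q(\tau-1/\sigma)=R$. At $z=\tau$, it equals $R/2$. Hence $R/2\le\Lambda(l)\le R$. Finally, $Q(z)=\Theta(e^{-z^2/2}/z)$ as $z\to\infty$, which gives $R=\Theta(e^{\tau/\sigma})$ and $\tau=\sqrt{2\ln l}-o(1)$. □
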